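# Least Squares Estimation of Low Rank Density Matrices in Schatten Norms with $q>2$: A Counterexample and the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koltchinskii and Xia proved that least squares with von Neumann entropy penalty estimates a low rank density matrix at the minimax rate, up to logarithmic factors, in the Schatten $q$-norms with $q\in[1,2]$. We show that this range of $q$ cannot be enlarged. In their trace regression model with Gaussian noise, we construct an orthonormal basis of nearly minimal operator norm and a state of rank $r$ for which the estimator has a large spurious eigenvalue. Its error then exceeds the minimax rate by a power of $r$ in every Schatten norm with $q>2$. For small noise this happens for every value of the regularization parameter, including zero. We also prove a matching upper bound. Up to logarithmic factors, for nearly flat bases and $r\le\sqrt m$, the estimator is optimal in the $q$-norm for all bases and states exactly when the sample size is at least $mr^{3/2-1/q}$.

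## 1 Introduction

*The subject of this paper is a bias of penalized empirical risk minimization that is negligible in the Hilbert–Schmidt norm but can be concentrated in a single eigenvalue. This bias determines the norms in which the method is optimal for quantum state tomography.*

Denote by $\mathbb H_m$ the space of Hermitian $m\times m$ matrices with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and by $\|\cdot\|_q$ the Schatten norms. States of a quantum system correspond to the set of density matrices $\mathcal S_m=\{S\succcurlyeq0:\operatorname{tr}S=1\}$. Those of rank at most $r$ form the set $\mathcal S_{r,m}$. In the trace regression model of tomography, an unknown $\rho\in\mathcal S_{r,m}$ is observed through

$$Y_j=\langle\rho,X_j\rangle+\xi_j,\qquad j=1,\dots,n, \tag{1}$$

where the $X_j$ are drawn from an orthonormal basis whose elements have operator norm at most $U$, and the noise has variance $\sigma_\xi^2$. With $\operatorname{Ent}(S)=-\operatorname{tr}(S\log S)$, the estimator of Koltchinskii (2011) is

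$$\tilde\rho^\varepsilon\in\operatorname*{argmin}_{S\in\mathcal S_m}\Big[\frac1n\sum_{j=1}^n(Y_j-\langle S,X_j\rangle)^2-\varepsilon\operatorname{Ent}(S)\Big]. \tag{2}$$

For $\varepsilon=0$ this is least squares, which coincides on $\mathcal S_m$ with the matrix LASSO. Put

$$\tau=\frac{\sigma_\xi m^{3/2}}{\sqrt n},\qquad h=\frac{U^2m^2r}{n}.$$

Always $U\ge m^{-1/2}$. We call a basis *nearly flat* if $U\sqrt m$ is at most polylogarithmic, so that $h$ is essentially $mr/n$.

Koltchinskii and Xia (2015) proved the minimax lower bound $\tau r^{1/q}$ for all $q\in[1,\infty]$ when $r\tau\le1$. They showed that $\tilde\rho^\varepsilon$ attains it up to logarithmic factors for $q\le2$. For larger $q$ they refer to a companion paper, and a remark closing their Section 2 announces an operator norm bound of order $\tau$ for least squares.

The results known to us for $q>2$ require large noise or a large sample. Xia and Koltchinskii (2016) obtained the optimal rates for a projection estimator when $\sigma_\xi\ge Um^{-1/2}$. Xia (2017) did so for a Dantzig type estimator with Pauli measurements, and gave further bounds for smaller noise. For sub-Gaussian designs, Xia (2014) proved the optimal operator norm bound for the matrix LASSO when $n\gtrsim mr^2$ and asked whether the square is needed. The restricted isometry condition of Carpentier and Kim (2018) for iterative thresholding also amounts to $n\gtrsim mr^2$. In sparse regression, Chen et al. (2026) proved a quadratic sample size barrier for the sup-norm when the noise may depend on the design. In our setting the state is fixed and the noise is independent of the design.

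We show that, for $q\ge2$ and in the parameter range specified below, the worst error of $\tilde\rho^\varepsilon$ over bases and states is

$$\tau\big(r^{1/q}+h\sqrt r\big) \tag{3}$$

up to logarithmic factors. The minimax rate remains $\tau r^{1/q}$, so the second term is a defect of the estimator. When $n$ exceeds $mr$ only by logarithmic factors, the operator norm error can be essentially as large as the Hilbert–Schmidt error.

The second term comes from the fact that the inverse of an unbiased empirical Gram operator is biased. This effect is known as inversion bias in sketching (Dereziński et al., 2021), and it underlies the degrees of freedom adjustment of the LASSO (Javanmard and Montanari, 2014; Bellec and Zhang, 2022). For isotropic Gaussian designs it acts as a scalar factor. We construct a basis in which it acts with two different factors.

### 1.1 Assumptions

**Assumption 1.** The set $\mathcal E$ is an orthonormal basis of $\mathbb H_m$ with $\|E\|_\infty\le U\le 1$ for all $E\in\mathcal E$. In (1), the $X_j$ are i.i.d. uniform on $\mathcal E$, and the $\xi_j$ are i.i.d. $N(0,\sigma_\xi^2)$, independent of the $X_j$.

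This is the Gaussian noise model of Koltchinskii and Xia (2015). We also assume throughout that $m,n\ge3$ and $0<\tau\le1$.

### 1.2 Preliminaries and Notations

Let $\ell=\log(mn/\tau)$. The letters $c,C$ denote positive absolute constants. We write $x\lesssim y$ for $x\le Cy$ and $x\lessapprox y$ for $x\le C\ell^Cy$. The letter $a$ denotes a sufficiently large absolute constant, chosen last; *the constants in $\lesssim$ and $\lessapprox$ do not depend on $a$*. "With high probability" means with probability at least $1-C/\ell$.

Let $\|A\|_{(r)}$ be the Euclidean norm of the $r$ largest singular values of $A$, and put

$$|A|_r=\|A\|_2+r^{-1/2}\|A\|_1 .$$

Separating these singular values gives a decomposition

$$A=A'+A'',\qquad \|A'\|_\infty\le r^{-1/2}\|A\|_{(r)},\qquad\|A''\|_2=\|A\|_{(r)}. \tag{4}$$

In particular, $|\langle A,B\rangle|\le\|A\|_{(r)}|B|_r$.

If $\rho\in\mathcal S_{r,m}$ and $S\in\mathcal S_m$, then $\Delta=S-\rho$ is traceless and has at most $r$ negative eigenvalues. Hence

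$$\|\Delta\|_1\le2\sqrt r\|\Delta\|_2,\qquad\|\Delta\|_q\le(2r)^{1/q}\|\Delta\|_\infty. \tag{5}$$

With $T=\|\Delta\|_1/2$, the Fannes–Audenaert inequality (Audenaert, 2007) implies

$$|\operatorname{Ent}(S)-\operatorname{Ent}(\rho)|\le T\log(em/T). \tag{6}$$

The unit sphere of $\mathbb C^m$ has a $1/4$-net of size at most $9^{2m}$. Therefore every random Hermitian matrix $A$ satisfies

$$(\mathbb E\|A\|_\infty^m)^{1/m}\lesssim\sup_{\|u\|=1}(\mathbb E|\langle Au,u\rangle|^m)^{1/m}. \tag{7}$$

### 1.3 The Estimator as a Fixed Point

Put $\eta=\varepsilon m^2/2$ and $\beta=\tau+\eta$, and define

$$\hat\Sigma A=\frac{m^2}n\sum_j\langle A,X_j\rangle X_j,\qquad\mathcal T=\mathrm{Id}-\hat\Sigma,\qquad\Xi=\frac{m^2}n\sum_j\xi_jX_j .$$

Let $S$ be any minimizer in (2), let $\Delta=S-\rho$, and let $R=\Xi-\hat\Sigma\Delta$. The first order condition is

$$\langle R,S'-S\rangle\le\eta\big(\operatorname{Ent}(S)-\operatorname{Ent}(S')\big),\qquad S'\in\mathcal S_m. \tag{8}$$

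Define

$$\pi_\eta(Z)=\operatorname*{argmin}_{S\in\mathcal S_m}\big[\tfrac12\|S-Z\|_2^2-\eta\operatorname{Ent}(S)\big],\qquad\Psi(G)=\pi_\eta(\rho+G)-\rho .$$

Condition (8) says that $S=\pi_\eta(S+R)$, that is,

$$\Delta=\Psi(G)\quad\text{for}\quad G=\Delta+R=\Xi+\mathcal T\Delta. \tag{9}$$

For any $Z$, the matrix $S=\pi_\eta(Z)$ is a function of $Z$. There is a real multiplier $\mu$ such that $Z-S=\mu I+\eta\log S$ if $\eta>0$, and $S=(Z-\mu I)_+$ if $\eta=0$. In both cases,

$$Z-S\preccurlyeq\mu I,\qquad\mu=\langle Z-S,S\rangle+\eta\operatorname{Ent}(S). \tag{10}$$

Part (b) of the next lemma extends to $\eta>0$ a property of the projection $\pi_0$ found by Xia and Koltchinskii (2016).

**Lemma 1.** *Let $\rho\in\mathcal S_{r,m}$, $\eta\ge0$ and $G,G'\in\mathbb H_m$. Then:*

*(a) $\|\Psi(G)-\Psi(G')\|_2\le\|G-G'\|_2$.*

*(b) $\|G-\Psi(G)\|_\infty\le\|G\|_\infty+\ell\beta$.*

*(c) $|\Psi(G)|_r\lesssim\|G\|_{(r)}+\sqrt r\,\ell\beta$.*

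*(d) If $\eta>0$, then*

$$|\Psi(G)-\Psi(G')|_r\lesssim\frac{\|G\|_{(r)}+\|G'\|_{(r)}+\sqrt r\,\ell\beta}{\sqrt r\,\eta}\,\|G-G'\|_{(r)} .$$

**Proof.** Part (a) holds for every proximal map. Put $S=\rho+\Psi(G)$.

(b) Let $z_i$ and $\rho_i$ be the ordered eigenvalues of $\rho+G$ and $\rho$, and let $s_i$ be the corresponding eigenvalues of $S$. With $g=\|G\|_\infty$, we have $|z_i-\rho_i|\le g$. Some $i$ has $s_i\le\rho_i$, so $\mu\ge z_i-s_i\ge-g$.

The set $J=\{i:s_i\ge\tau/m\}$ is nonempty and $\sum_{J}s_i\ge1-\tau$. Hence some $i\in J$ has $s_i\ge\rho_i-\tau$, which gives $\mu\le g+\tau+\eta\ell$. This bounds every $z_i-s_i$ from above. From below, $z_i-s_i\ge\mu-\eta\ell$ on $J$, and $z_i-s_i\ge-g-\tau$ outside $J$.

(c) Let $D=\Psi(G)$. Comparing the objective at $S$ and at $\rho$ gives

$$\tfrac12\|D\|_2^2\le\langle G,D\rangle+\eta\big(\operatorname{Ent}(S)-\operatorname{Ent}(\rho)\big).$$

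If $\|D\|_1\le2\tau$, the claim is clear. Otherwise (5) and (6) bound the right side by $(3\|G\|_{(r)}+\sqrt r\,\eta\ell)\|D\|_2$. It remains to use $|D|_r\le3\|D\|_2$.

(d) Put $S'=\rho+\Psi(G')$, $D=S-S'$ and $K=\langle D,\log S-\log S'\rangle$. Subtracting the equations for $S$ and $S'$ gives

$$\|D\|_2^2+\eta K=\langle G-G',D\rangle\le\|G-G'\|_{(r)}|D|_r .$$

Let $P$ be the projection onto the kernel of $\rho$. Choose an orthonormal basis of this kernel that diagonalizes $PDP$, and let $x_i,y_i$ be the corresponding diagonal entries of $S,S'$. Relative entropy decreases under measurements, so

$$K\ge\sum_i(x_i-y_i)\log\frac{x_i}{y_i}\ge\sum_i\frac{(x_i-y_i)^2}{x_i+y_i}.$$

By the Cauchy–Schwarz inequality, $\|PDP\|_1^2\le MK$, where $M=\|\Psi(G)\|_1+\|\Psi(G')\|_1$. Also $\|D-PDP\|_1\le\sqrt{2r}\|D\|_2$. Therefore

$$|D|_r^2\lesssim\|D\|_2^2+\frac{MK}r\le\Big(1+\frac M{r\eta}\Big)\|G-G'\|_{(r)}|D|_r .$$

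Bounding $M$ by (c) completes the proof. ∎

### 1.4 Bounds on the Design and the Noise

We use the restricted isometry theorem for bounded orthonormal bases (Liu, 2011), in the form that follows from Lemma 20 of Koltchinskii and Xia (2015). It states that, with probability at least $1-e^{-\ell}$, all $A\in\mathbb H_m$ of rank at most $2r$ satisfy

$$|\langle\mathcal TA,A\rangle|\le C(\ell^3\sqrt h+\ell^6h)\|A\|_2^2. \tag{11}$$

We also use the matrix Bernstein inequality and the following bound for Gaussian series (Tropp, 2012). For fixed Hermitian $A_i$ and i.i.d. standard normal $g_i$, with probability at least $1-e^{-t}$,

$$\Big\|\sum_i g_iA_i\Big\|_\infty^2\le2(t+\log 2m)\Big\|\sum_iA_i^2\Big\|_\infty. \tag{12}$$

**Lemma 2.** *Suppose that $h\le\ell^{-a}$.*

*(a) On the event (11), $\|\mathcal TA\|_{(r)}\lessapprox\sqrt h\,|A|_r$ for all $A\in\mathbb H_m$, and $(\mathbb E_\xi\|\Xi\|_\infty^m)^{1/m}\lesssim\tau$.*

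*(b) For each fixed $A$, with high probability $\|\mathcal TA\|_\infty\lessapprox\sqrt{h/r}\,|A|_r$.*

*(c) With high probability, simultaneously for all $\varepsilon\ge0$ and all minimizers in (2),*

$$\|\Xi\|_\infty\lessapprox\tau,\qquad|\Delta|_r+\|R\|_{(r)}\lessapprox\sqrt r\,\beta,\qquad\|\mathcal T\Delta\|_{(r)}\lessapprox\sqrt{hr}\,\beta. \tag{13}$$

**Proof.** (a) By polarization, (11) gives $|\langle\mathcal TA,B\rangle|\lessapprox\sqrt h\|A\|_2\|B\|_2$ for $A,B$ of rank at most $r$. For general $A$, group the eigenvalues into blocks of size $r$ by decreasing modulus. The Hilbert–Schmidt norms of the blocks sum to at most $|A|_r$, which proves the first claim. Given the design, $\langle\Xi u,u\rangle$ is centered normal with variance $\frac{\tau^2}m\langle\hat\Sigma(uu^*),uu^*\rangle\le2\tau^2/m$ for unit $u$. Now apply (7).

(b) The matrix $m^2\langle A,X_j\rangle X_j$ has mean $A$ and norm at most $m^2U^2\|A\|_1$. Its second moment has norm at most $m^2U^2\|A\|_2^2$. Bernstein's inequality gives $\|\mathcal TA\|_\infty\lessapprox\sqrt{h/r}\|A\|_2+(h/r)\|A\|_1$.

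(c) The bound on $\Xi$ follows from (a). By (9), Lemma 1(c) and (a), we have $|\Delta|_r\lessapprox\sqrt r\beta+\sqrt h|\Delta|_r$. For large $a$ the last term can be absorbed in the left side. The other bounds follow from (a) and $R=\Xi+\mathcal T\Delta-\Delta$. ∎

Section 2 contains the counterexample. Section 3 contains the matching upper bound and the comparison with the minimax rate.

## 2 A Lower Bound for All Values of the Regularization Parameter

**Theorem 3.** *Suppose that*

$$\ell^am^{-1/2}\le U\le r^{-1},\qquad\ell^ar^{-1/2}\le h\le\ell^{-a},\qquad r\tau\le\ell^{-a}. \tag{14}$$

*Let $\rho=P_L/r$, where $P_L$ is the projection onto an $r$-dimensional subspace $L$, and let $v\perp L$ be a unit vector. There exists a basis $\mathcal E$ satisfying Assumption 1 for which the following holds with probability at least $1-C/\ell$. For all $0\le\varepsilon\le\ell^{1-a}/(rm^2)$ and all minimizers in (2),*

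$$\|\tilde\rho^\varepsilon-\rho\|_\infty\ \ge\ \langle\tilde\rho^\varepsilon v,v\rangle\ \ge\ c\,\tau\,\frac{U^2m^2r^{3/2}}{n}. \tag{15}$$

*For all larger $\varepsilon$, $\|\tilde\rho^\varepsilon-\rho\|_\infty\ge\ell^{-a}/r$. In particular, if $\tau\le\ell^{-a}r^{-3/2}$, then $\inf_{\varepsilon\ge0}\|\tilde\rho^\varepsilon-\rho\|_q\ge c\tau h\sqrt r$ for every $q$.*

The idea is as follows. The estimator shrinks each nonzero eigenvalue of $\rho$ by at least a multiple of $\tau$, which is a displacement of length $\sqrt r\tau$. We write the direction of this displacement as $(F_1-F_2)/\sqrt2$, where $(F_1+F_2)/\sqrt2=vv^*$. The observations that carry information on $F_1$ will also have to determine the $2r(m-r)$ parameters describing $L$. This inflates the displacement along $F_1$ by a relative amount of order $h$, and the components along $vv^*$ no longer cancel.

**Proof.** Put $p=n/m^2=U^2r/h$. Conditions (14) imply $\ell^{4a}\le r\le\sqrt m$ and $p\le r^{-1/2}\le\ell^{-2a}$. In particular, $m$ and $\ell$ are large when $a$ is large.

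*Construction of the basis.* Put

$$V=vv^*,\qquad F_1=\frac{V-\sqrt r\rho}{\sqrt2},\qquad F_2=\frac{V+\sqrt r\rho}{\sqrt2}.$$

The matrices $F_1,F_2$ are orthonormal. Let $\mathcal QA=P_LAP_{L^\perp}+P_{L^\perp}AP_L$. This is the orthogonal projection onto a subspace $\mathcal O$ of dimension $2r(m-r)$ whose elements have rank at most $2r$. It satisfies $\|\mathcal QA\|_2\le\sqrt2\|A\|_{(r)}$. Let $\mathcal K$ be the space of traceless Hermitian matrices supported on $(L\oplus\mathbb Cv)^\perp$, so that $\dim\mathcal K\ge m^2/2$.

Set $k=\lceil C_0m/U^2\rceil$ with a large absolute constant $C_0$. Then

$$\dim\mathcal O<k\le m^2/8,\qquad pk\asymp rm/h. \tag{16}$$

Choose uniformly at random two mutually orthogonal subspaces of $\mathcal K$, of dimensions $k-\dim\mathcal O$ and $k$. Let $\mathcal V_1$ be the sum of the first one and $\mathcal O$, and let $\mathcal V_2$ be the second one. Let $\mathcal V_3$ be the orthogonal complement of $\mathcal V_1\oplus\mathcal V_2\oplus\operatorname{span}(F_1,F_2)$. In each $\mathcal V_\alpha$, choose a uniformly random orthonormal basis $\{B_i:i\in I_\alpha\}$.

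By (7), a uniform point on the unit sphere of a $d$-dimensional subspace of $\mathbb H_m$ has operator norm at most $C\sqrt{m/d}$ with probability at least $1-e^{-m}$. For $i\in I_1\cup I_2$, the matrix $B_i-\mathcal QB_i$ has a rotation invariant law in $\mathcal K$ and Hilbert–Schmidt norm at most $1$. We can therefore fix a realization with

$$\|B_i\|_\infty\le U/2\ \text{ for all }i,\qquad\|B_i-\mathcal QB_i\|_\infty\le Cm^{-1/2}\ \text{ for }i\in I_1\cup I_2. \tag{17}$$

The same fact shows that $\{B_i:i\in I_1\}$ extends to an orthonormal basis $\mathcal E'$ of $\mathbb H_m$ with operator norms at most $U$.

From now on $\alpha\in\{1,2\}$. With i.i.d. standard normal variables $g_i$, put

$$\Gamma_\alpha=k^{-1/2}\sum_{i\in I_\alpha}g_iB_i,\qquad\hat\Gamma_\alpha=\frac{\Gamma_\alpha}{\|\Gamma_\alpha\|_2},\qquad\mathcal JA=A-\sum_\alpha\langle A,F_\alpha-\hat\Gamma_\alpha\rangle(F_\alpha-\hat\Gamma_\alpha).$$

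The map $\mathcal J$ is the orthogonal involution that exchanges $F_\alpha$ and $\hat\Gamma_\alpha$. Our basis is

$$\mathcal E=\{\mathcal JB_i\}\cup\{\hat\Gamma_1,\hat\Gamma_2\}.$$

With high probability, $\|\hat\Gamma_\alpha\|_\infty\le U$ and $\|\mathcal JB_i\|_\infty\le U/2+C\sqrt{\ell/k}\le U$ for all $i$. For such $g$, Lemma 2 applies conditionally on $g$. We prove that the conclusion holds with high probability jointly over $g$, the sampled indices and the noise. Fubini's theorem then provides a fixed basis.

*The sample.* Let $N_i$ be the number of times that $\mathcal JB_i$ is drawn. Put $w_i=N_i/p$ and $\mathcal GA=\sum_iw_i\langle A,B_i\rangle B_i$. These objects are independent of $g$. With high probability, the two elements $\hat\Gamma_\alpha$ are not drawn, and

$$w_i\in\{0\}\cup[1/p,\ell/p],\qquad\Big|k^{-1}\sum_{i\in I_\alpha}w_i-1\Big|\le\frac{\ell}{\sqrt{pk}}\le1. \tag{18}$$

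Here we used $\mathbb P\{N_i\ge t\}\le p^t$ and Chebyshev's inequality. The operator $\mathcal Q(\mathrm{Id}-\mathcal G)$ involves only the $B_i$ with $i\in I_1$. Hence Lemma 2(a), applied to $\mathcal E'$, gives with high probability

$$\|\mathcal Q(\mathrm{Id}-\mathcal G)A\|_2\lessapprox\sqrt h|A|_r\ \ (A\in\mathbb H_m),\qquad\tfrac12\|A\|_2^2\le\langle\mathcal GA,A\rangle\le2\|A\|_2^2\ \ (A\in\mathcal O). \tag{19}$$

On these events,

$$\hat\Sigma=\mathcal J\mathcal G\mathcal J,\qquad\mathcal J\Xi=\frac\tau{\sqrt m}\sum_i\sqrt{w_i}\,\zeta_iB_i,$$

where, given the indices, the $\zeta_i$ are i.i.d. standard normal and independent of $g$. By Lemma 2(a) and the inequalities of Markov and Chebyshev, with high probability

$$\|\Xi\|_\infty\le C\tau,\qquad\|\Xi\|_2^2\ge m\tau^2/2,\qquad|\operatorname{tr}\Xi|\le\ell\tau,\qquad|\langle\Xi,\rho\rangle|\le\ell\tau/\sqrt m, \tag{20}$$

$$\tfrac12\le\|\Gamma_\alpha\|_2\le2,\qquad|\langle\mathcal G\hat\Gamma_\alpha,\hat\Gamma_\alpha\rangle-1|\lessapprox(pk)^{-1/2},\qquad|\langle\mathcal J\Xi,\hat\Gamma_\alpha\rangle|\le\tau. \tag{21}$$

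We work on the intersection of these events with (11), (13) and the event of Lemma 2(b) for $A=\rho-I/m$.

Until the last paragraph of the proof, assume that $\eta\le\ell^{1-a}/r$, so that $r\beta\le2\ell^{1-a}$. Put

$$\Delta^\circ=\Psi(0),\qquad\tau_*=\tau+\sqrt h\,\beta .$$

Since $\pi_\eta(\rho)$ is a function of $\rho$, we have $\Delta^\circ=-\theta(\rho-I/m)$ for a real $\theta$. Lemma 1(c) gives $|\theta|\le1/2$. In particular, $\Delta^\circ$ is orthogonal to $\mathcal V_1$ and $\mathcal V_2$.

**Lemma 4.** *On the above events:*

*(a) $\langle\Delta,F_1\rangle\ge c\sqrt r\beta$ and $\langle R,V\rangle\lessapprox\beta$.*

*(b) $|\Delta-\Delta^\circ|_r\lessapprox\sqrt r\,\tau_*$.*

*(c) $\|\mathcal QR\|_2\lessapprox(\sqrt h+r\beta)\sqrt r\,\tau_*$.*

**Proof.** (a) By (13) and (6), $|S|_r\le3/\sqrt r$ and $\operatorname{Ent}(S)\le\log r+1$. Thus (10) and (13) give $\langle R,V\rangle\le\mu\lessapprox\beta$.

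Let $\Xi_0$ be the traceless part of $\Xi$, and put $S'=m^{-1}(I+\Xi_0/\|\Xi_0\|_\infty)\in\mathcal S_m$. By (20), $\langle\Xi,S'\rangle\ge c\tau$. Since $\|S'\|_\infty\le2/m$, we have $|S'|_r\le2/\sqrt r$ and $\operatorname{Ent}(S')\ge\log(m/2)\ge\operatorname{Ent}(S)+1$. Condition (8) now gives $\langle R,S\rangle\ge\langle R,S'\rangle+\eta$. Using $R=\Xi+\mathcal T\Delta-\Delta$, we obtain

$$-\langle\Delta,\rho\rangle\ge\langle\Xi,S'\rangle+\eta+\langle\mathcal T\Delta,S'-\rho\rangle-\langle\Delta,S'\rangle-\langle R,\Delta\rangle-\langle\Xi,\rho\rangle .$$

The last four terms have total modulus $\lessapprox\beta(\sqrt h+r/m+r\beta+m^{-1/2})$. Hence $-\langle\Delta,\rho\rangle\ge c\beta$ for large $a$. Since $\langle\Delta,V\rangle=\langle Sv,v\rangle\ge0$, the first claim follows.

(b) If $\eta\le\tau$, use (13) and Lemma 1(c). Otherwise use Lemma 1(d) with $G'=0$, together with the bound $\|G\|_{(r)}\lessapprox\sqrt r\tau_*$ from (13).

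(c) Write $G=\Xi+\mathcal T\Delta^\circ+\mathcal T(\Delta-\Delta^\circ)$. By Lemma 2, part (b) and (4), we have $G=G'+G''$ with $\|G'\|_\infty\lessapprox\beta$ and $\|G''\|_2\lessapprox\sqrt{hr}\,\tau_*$. Put $\Delta'=\Psi(G')$ and $R'=G'-\Delta'$. Lemma 1(a),(b) gives

$$\|\Delta-\Delta'\|_2\le\|G''\|_2,\qquad\|R-R'\|_2\le2\|G''\|_2,\qquad\|R'\|_\infty\lessapprox\beta .$$

The matrix $R'$ commutes with $\rho+\Delta'$. Therefore

$$\frac{1-\theta}r\|\mathcal QR'\|_2=\|[R',\rho+\Delta^\circ]\|_2=\|[R',\Delta^\circ-\Delta']\|_2\lessapprox\beta\sqrt r\,\tau_*,$$

and (c) follows. ∎

*Reduction to two Gaussian correlations.* Put

$$t_\alpha=\langle\Delta,F_\alpha-\hat\Gamma_\alpha\rangle,\qquad\kappa_\alpha=\langle R,F_\alpha\rangle,\qquad H_\alpha=\mathcal G\Gamma_\alpha .$$

Since $Ur\le1$, we have $|\langle\Delta,\hat\Gamma_\alpha\rangle|\le U\|\Delta\|_1\lessapprox\beta$. Together with (13) and Lemma 4(a), this yields

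$$t_1\ge c\sqrt r\beta,\qquad|t_\alpha|+|\kappa_\alpha|\lessapprox\sqrt r\beta. \tag{22}$$

Because $\mathcal GF_\alpha=0$,

$$\mathcal JR=\mathcal J\Xi-\mathcal G\Delta-\sum_\alpha t_\alpha\mathcal G\hat\Gamma_\alpha. \tag{23}$$

Take the inner product of (23) with $\hat\Gamma_\alpha$; the left side becomes $\kappa_\alpha$. Since $\langle G,F_\alpha\rangle=t_\alpha+\kappa_\alpha+\langle\Delta,\hat\Gamma_\alpha\rangle$, it follows from (16), (21) and (22) that

$$\Big|\langle G,F_\alpha\rangle+\frac{\langle H_\alpha,\Delta\rangle}{\|\Gamma_\alpha\|_2}\Big|\lessapprox\beta. \tag{24}$$

The next lemma is the main step. It rests on the observation that, up to a few scalar parameters, the estimator depends on $g_i$ and $\zeta_i$ only through one linear combination of them.

**Lemma 5.** *With high probability, simultaneously for all $\eta\le\ell^{1-a}/r$ and all minimizers,*

$$-\langle H_1,\Delta\rangle\ge c\,h\sqrt r\beta,\qquad|\langle H_2,\Delta\rangle|\lessapprox\ell^{-a/2}h\sqrt r\beta .$$

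**Proof.** For $\omega=(x_1,x_2,y_1,y_2,z_1,z_2,\eta')\in[-1,1]^6\times[0,1]$, put

$$W_\omega=\mathcal J\Xi-\sum_\alpha(x_\alpha\mathcal G+y_\alpha\mathrm{Id})\Gamma_\alpha+\sum_\alpha z_\alpha F_\alpha .$$

Let $\Delta_\omega$ be a minimizer of $\frac12\langle\mathcal GA,A\rangle-\langle W_\omega,A\rangle-\eta'\operatorname{Ent}(\rho+A)$ over $A\in\mathcal S_m-\rho$. By strict convexity in $\mathcal G^{1/2}A$, the matrix $\mathcal G\Delta_\omega$ is determined by $\mathcal G$, $W_\omega$ and $\eta'$.

The right side of (23) is orthogonal to $F_1$ and $F_2$, so $R=\mathcal JR+\sum_\alpha\kappa_\alpha(F_\alpha-\hat\Gamma_\alpha)$. In other words,

$$R=W_{\omega^*}-\mathcal G\Delta, \tag{25}$$

where $\omega^*$ is the random point with $x_\alpha=t_\alpha/\|\Gamma_\alpha\|_2$, $y_\alpha=\kappa_\alpha/\|\Gamma_\alpha\|_2$, $z_\alpha=\kappa_\alpha$ and $\eta'=\eta$. It lies in the parameter box by (22). Adding (8) to the first order condition for $\Delta_\omega$ gives

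$$\|\mathcal G^{1/2}(\Delta-\Delta_\omega)\|_2^2\le2\|W_{\omega^*}-W_\omega\|_2+|\eta-\eta'|\log m. \tag{26}$$

Now fix a deterministic $\omega$, and condition only on sampled indices for which the $\hat\Gamma_\alpha$ are not drawn and (18), (19) hold. For $i\in I_\alpha$, put

$$b_i=k^{-1/2}(x_\alpha w_i+y_\alpha),\qquad\sigma_i^2=\tau^2w_i/m+b_i^2 .$$

Then

$$\langle W_\omega,B_i\rangle=\tau\sqrt{w_i/m}\,\zeta_i-b_ig_i=\sigma_iu_i$$

with i.i.d. standard normal $u_i$. Gaussian regression gives

$$\tilde H_\alpha:=\mathbb E(H_\alpha\mid W_\omega)=-\sum_{i\in I_\alpha}d_iu_iB_i,\qquad d_i=\frac{w_ib_i}{\sqrt k\,\sigma_i},$$

where $d_i=0$ if $w_i=0$. Define

$$\gamma=\max_{i\in I_1\cup I_2}\frac{|b_i|}{\sqrt{w_i+1}},\qquad\lambda=\min\Big(1,\frac{2\gamma\sqrt m}\tau\Big).$$

Then $|d_i|\le\lambda w_i/\sqrt k$, and (18) gives $\sum_{i\in I_\alpha}d_i^2\le2\ell\lambda^2/p$.

We claim that the following bounds hold outside an event of probability $e^{-200\ell}$:

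$$|\langle H_\alpha-\tilde H_\alpha,\Delta_\omega\rangle|\lessapprox k^{-1/2}\|\mathcal G\Delta_\omega\|_2,\qquad\|H_\alpha-\tilde H_\alpha\|_2\lessapprox p^{-1/2}, \tag{27}$$

$$\|\tilde H_\alpha-\mathcal Q\tilde H_\alpha\|_\infty\lessapprox\lambda\sqrt{m/n},\qquad\|\mathcal Q\tilde H_1\|_2\lessapprox\lambda\sqrt h, \tag{28}$$

$$\Big|\langle\tilde H_1,\mathcal QW_\omega\rangle+\frac1k\sum_{i\in I_1}w_i(x_1w_i+y_1)\|\mathcal QB_i\|_2^2\Big|\lessapprox\frac\tau{\sqrt m}+\gamma. \tag{29}$$

For (27), the matrix $H_\alpha-\tilde H_\alpha$ is independent of $W_\omega$, hence of $\mathcal G\Delta_\omega$. Its coordinates are independent centered normal variables with variances at most $w_i^2/k$. The first bound in (28) follows from (12) and (17). The second follows from Gaussian concentration and $\|\mathcal QB_i\|_2^2\le2rU^2=2ph$.

The expression in (29) is a centered quadratic form in $(u_i)_{i\in I_1}$. We have $\sigma_j^2\le(\tau^2/m+\gamma^2)(w_j+1)$. So, by (19), the squared Frobenius norm of its matrix is

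$$\sum_{i,j\in I_1}d_i^2\sigma_j^2\langle\mathcal QB_i,B_j\rangle^2\le3\Big(\frac{\tau^2}m+\gamma^2\Big)\sum_{i\in I_1}d_i^2\|\mathcal QB_i\|_2^2\lessapprox\frac{\tau^2}m+\gamma^2 .$$

The Hanson–Wright inequality gives (29), and the claim is proved.

Take a grid of mesh $e^{-20\ell}$ in the parameter box. It has at most $Ce^{140\ell}$ points, so with high probability (27)–(29) hold at all of them. Let $\omega$ now be a grid point nearest to $\omega^*$. Then $\|W_{\omega^*}-W_\omega\|_2\le e^{-17\ell}$, and (26) gives $\|\mathcal G^{1/2}(\Delta-\Delta_\omega)\|_2\le e^{-8\ell}$. By (16), (18) and (22), at this point

$$x_1\ge c\sqrt r\beta,\qquad|y_1|\lessapprox\sqrt r\beta,\qquad\gamma\lessapprox\beta\sqrt{h/m},\qquad\lambda\tau_*\lessapprox\sqrt h\,\beta. \tag{30}$$

The matrix $H_\alpha-\tilde H_\alpha$ has nonzero coordinates only where $w_i\ge1$. Hence $\Delta_\omega$ may be replaced by $\Delta$ in (27) at a cost $\lessapprox\tau$. Since $p\sqrt k\ge r$,

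$$|\langle H_\alpha-\tilde H_\alpha,\Delta\rangle|\lessapprox\frac{\|\Delta\|_2}{p\sqrt k}+\tau\lessapprox\beta. \tag{31}$$

Next, $\tilde H_\alpha-\mathcal Q\tilde H_\alpha$ belongs to $\mathcal V_\alpha$, which is orthogonal to $\Delta^\circ$. By (28), (30) and Lemma 4(b),

$$|\langle\tilde H_\alpha-\mathcal Q\tilde H_\alpha,\Delta\rangle|\lessapprox\lambda\sqrt{\frac mn}\;r\tau_*\lessapprox\frac{h\sqrt r\beta}{U\sqrt m}. \tag{32}$$

Since $\mathcal Q\tilde H_2=0$, the bound for $H_2$ follows from (31), (32) and (14).

For $H_1$, identity (25) gives

$$\mathcal Q\Delta=\mathcal QW_{\omega^*}+\mathcal Q(\mathrm{Id}-\mathcal G)(\Delta-\Delta^\circ)-\mathcal QR .$$

Hence (19), L
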